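\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ts}{T_{\mathrm{start}}}
\newcommand{\Tp}{T_{\mathrm{stop}}}
\newcommand{\Ton}{T_{\mathrm{online}}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\Br}{B_{\mathrm{rem}}}
\newcommand{\Er}{E_{\mathrm{rem}}}

\title{Short Proofs for Offline and Online Strategies in Transmitter-Receiver Energy Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter and a receiver, both harvesting energy into unlimited batteries, must deliver a given number of bits as early as possible. Nagda, Satpathi and Vaze characterized the optimal uninterrupted offline policy when the receiver has a single energy arrival. We derive both directions of their characterization from one comparison inequality. The rate function is taken to be strictly concave, and an example shows that this is needed. Optimality of their offline algorithm follows. For arbitrary arrivals at both ends, we also shorten the proof that their online algorithm takes less than twice the optimal time.
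\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, convex hull, offline algorithm, online algorithm, competitive ratio.
\end{IEEEkeywords}

\section{Introduction}
When only the transmitter harvests energy, the fastest way to send a file is well understood. Yang and Ulukus \cite{YU} showed that the optimal energy consumption curve is a string pulled taut under the harvesting curve, a picture that also appears in the work of Zafer and Modiano \cite{ZM}. Online algorithms with competitive ratio $2$ for that setting are given in \cite{Vaze,ZZN,RMA}.

Nagda, Satpathi and Vaze \cite{NSV} let the receiver harvest energy too, which limits how long it can be \textit{on}. A policy must then choose when to transmit as well as at what power. Their central result \cite[Theorem~1]{NSV} gives necessary and sufficient conditions for offline optimality when the receiver has one arrival. The only full proof that we know of is in the long version \cite{SNV}. There, necessity takes six lemmas, one of which perturbs both ends of a policy using convexity of the rate per unit power. Sufficiency takes a three-case analysis and a continuous deformation of one policy towards another.

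Our proof compares only policies with the \emph{same finish time}. Once its pauses are removed, such a policy lies in a known window, where the taut string is the unique best policy. This gives necessity. For sufficiency, we delay a supposedly faster policy until it finishes together with the string. By uniqueness it is then the string itself. But a string that touches the harvesting curve before its end cannot be moved earlier.

The contributions are as follows.
\begin{itemize}
\item For one receiver arrival and a strictly concave rate, Section~\ref{sec:structure} gives a self-contained proof of the characterization. It uses no perturbation, no deformation and no convexity of the rate per unit power. Section~\ref{sec:off} deduces, for smooth unbounded such rates, that the algorithm of \cite{NSV} is optimal and needs linearly many iterations.
\item For arbitrary arrivals at both ends, Section~\ref{sec:online} shows that the online algorithm of \cite{NSV} takes less than twice the optimal time. Here we keep the outline of \cite{NSV} and replace its induction by a count of bits per unit energy.
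\end{itemize}

The tools are not new. Removing pauses is the idea of \cite[Lemma~2]{NSV}, the string on a fixed window is from \cite{YU,ZM}, and our comparison follows the standard tangent-line proof of Karamata's inequality \cite{Kar}. All three are proved below. The simplification comes from the delay argument above and from a supporting line that locates the point of contact.

\section{System Model}
Energy $\E_i>0$ reaches the transmitter at time $\tau_i$, where $0\le\tau_0<\tau_1<\cdots$. Put $\E(t)=\sum_{\tau_i\le t}\E_i$, and call the points $(\tau_i,\E(\tau_i^-))$ \emph{corners}. Arrivals at the receiver are measured in \textit{on} time, and $\Gamma(t)$ is their total up to and including time $t$. Bounded intervals contain finitely many arrivals, and both batteries are unlimited.

Power $p$ gives rate $g(p)$, where $g$ is increasing and concave, $g(0)=0$, and $h(p)=g(p)/p$ decreases strictly to $0$. These properties follow from the assumptions of \cite{NSV}. Spending energy $e$ evenly over time $d$ sends
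\[
\phi(d,e)=d\,g(e/d)=e\,h(e/d)
\]
bits, with $\phi=0$ if $de=0$. The function $\phi$ is non-decreasing in $e$. For $e>0$ it is continuous and strictly increasing in $d\ge0$.

A policy $\{\bm p,\bm s,N\}$ uses power $p_i$ between $s_i$ and $s_{i+1}$, $1\le i\le N$, with $p_1,p_N>0$, and is silent otherwise. Its \emph{finish time} is $T=s_{N+1}$. It has \emph{no breaks} if every $p_i>0$. Let $U(t)$ be the energy used by time $t$, and $O(t)$ the time spent at positive power. The policy is \emph{feasible} if, for all $t$,
\begin{align}
U(t)&\le\E(t^-),\label{energy}\\
O(t)&\le\Gamma(t^-).\label{time}
\end{align}
As $U$ and $O$ are continuous, writing $t$ for $t^-$ gives the same constraints. A policy is \emph{optimal} if it has the least finish time among feasible policies that send $B_0>0$ bits. We assume that some feasible policy sends $B_0$ bits.

Both the offline and the online analysis use the time
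\begin{equation}
t_0=\min\{t:\phi(\Gamma(t),\E(t))\ge B_0\}.\label{t0}
\end{equation}

\begin{lemma}\label{jensen}
If a feasible policy sends $B_0$ bits, finishes at $T$ and is on for time $d$, then $B_0\le\phi(d,\E(T^-))$ and $t_0<T$.
\end{lemma}
\begin{proof}
The first claim is Jensen's inequality over the \textit{on} time. Since $d\le\Gamma(T^-)$, the last arrival of either kind before $T$ meets the condition in \eqref{t0}.
\end{proof}

\section{Structure of the Optimal Offline Policy}\label{sec:structure}
In this section and the next, $g$ is strictly concave. As in \cite{NSV,SNV}, the receiver has a single arrival $\Gamma_0>0$ at time $0$, and as in \cite{SNV} the origin is chosen so that $\tau_0=0$. A policy with no breaks that finishes at $T$ then meets \eqref{time} exactly when it starts no earlier than
\[
a(T)=\max\{0,\,T-\Gamma_0\}.
\]
Following \cite{NSV}, $\bm s$ lists the instants where the power changes and also every $\tau_j\in[s_1,T]$ with $U(\tau_j)=\E(\tau_j^-)$.

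Call a policy \emph{taut} if it has no breaks, meets \eqref{energy}, and satisfies
\begin{align}
&p_1\le p_2\le\cdots\le p_N,\label{mono}\\
&s_2,\dots,s_N\in\{\tau_0,\tau_1,\dots\}\ \text{ and}\nonumber\\
&U(s_i)=\E(s_i^-)\ \text{ for } 2\le i\le N+1.\label{tight}
\end{align}

\begin{lemma}\label{delay}
Delaying a feasible policy keeps it feasible. Its breaks can be removed without changing its feasibility, its bits or its finish time.
\end{lemma}
\begin{proof}
Moving pieces of a policy later cannot increase $U(t)$ or $O(t)$. To remove the breaks, push the pieces of positive power, in order, against the finish time.
\end{proof}

\begin{lemma}\label{hull}
For $T>0$, let $S_T$ be the policy whose curve $U$ is the lower convex hull of $(a(T),0)$, $(T,\E(T^-))$ and the corners with $a(T)<\tau_j<T$. Then $S_T$ is taut and feasible.
\end{lemma}
\begin{proof}
The hull is convex, joins the two end points, and bends only at corners. This gives \eqref{mono} and \eqref{tight}. Its slopes are positive, because every point but the first has positive height. For $t\in(a(T),T]$, let $t'\ge t$ be the first abscissa of one of the points. Then $U(t)\le U(t')\le\E(t'^-)=\E(t^-)$, which is \eqref{energy}. Starting at $a(T)$ gives \eqref{time}.
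\end{proof}

\begin{lemma}\label{compare}
Let $X$ be a taut policy that starts at $a(T)$ and finishes at $T$. Every other feasible policy $Y$ with no breaks and finish time $T$ sends strictly fewer bits.
\end{lemma}
\begin{proof}
Write $X=\{\bm p,\bm s,N\}$, let $y(t)$ be the power of $Y$, and put $D_i=U_Y(s_i)-U_X(s_i)$. Since $Y$ cannot start before $s_1=a(T)$, we have $D_1=0$. By \eqref{energy} and \eqref{tight}, $D_i\le0$ for $i\ge2$. Let $\lambda_i$ be the right derivative of $g$ at $p_i$, and put $\lambda_{N+1}=0$. By \eqref{mono}, $\lambda_1\ge\cdots\ge\lambda_{N+1}$. As $g$ lies below its tangents, the bits of $Y$ minus those of $X$ equal
\begin{align*}
&\sum_{i=1}^N\int_{s_i}^{s_{i+1}}\big(g(y(t))-g(p_i)\big)\,dt\\
&\quad\le\sum_{i=1}^N\lambda_i(D_{i+1}-D_i)
=\sum_{i=1}^N(\lambda_i-\lambda_{i+1})D_{i+1}\le0.
\end{align*}
By strict concavity, the first inequality is strict unless $Y=X$.
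\end{proof}

The characterization refers to an epoch $\tau_q$, which \cite{NSV} defines through a constant-power policy $C$. Here $t_0$ is a transmitter arrival, say $\tau_n$. Choose $\widetilde\Gamma_0\in(0,\Gamma_0]$ with $\phi(\widetilde\Gamma_0,\E(\tau_n))=B_0$. Policy $C$ uses power $p_c=\E(\tau_n)/\widetilde\Gamma_0$ for time $\widetilde\Gamma_0$, starting as early as is feasible. It spends $\E(\tau_n)$ in all, so only the corners with $i\le n$ restrict it. It therefore runs from
\begin{equation}
\Ts=\max_{0\le i\le n}\big(\tau_i-\E(\tau_i^-)/p_c\big)\label{start}
\end{equation}
to $\Tp=\Ts+\widetilde\Gamma_0$. The epoch $\tau_q$ is that of the first corner touched during this run; that is, $q$ is the least maximizer in \eqref{start}. Thus $\Ts\le\tau_q\le t_0$, and the line $L(t)=p_c(t-\Ts)$ satisfies
\begin{equation}
L(t)\le\E(t^-)\ \text{ on }[0,\Tp],\quad L(\tau_q)=\E(\tau_q^-).\label{line}
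\end{equation}

\begin{theorem}[{\cite[Theorem~1]{NSV}}]\label{main}
Let $g$ be strictly concave, let $\tau_0=0$, and let the receiver have the single arrival $\Gamma_0$ at time $0$. A policy $X=\{\bm p,\bm s,N\}$ with no breaks that meets \eqref{energy} is optimal if and only if it satisfies \eqref{mono}, \eqref{tight} and
\begin{align}
&\textstyle\sum_{i=1}^N g(p_i)(s_{i+1}-s_i)=B_0,\label{bits}\\
&s_{N+1}-s_1=\Gamma_0\ \text{ if }s_1>0,\nonumber\\
&s_{N+1}\le\Gamma_0\ \text{ if }s_1=0,\label{window}\\
&\tau_q\in\bm s,\ \text{ with }\ U(\tau_q)=\E(\tau_q^-).\label{touch}
\end{align}
\end{theorem}
\begin{proof}
Let $T=s_{N+1}$. Condition \eqref{window} says that $s_1=a(T)$. In both directions $X$ is feasible and sends $B_0$ bits, so $\tau_q\le t_0<T$ by Lemma~\ref{jensen}.

\emph{Sufficiency.} Suppose that a feasible policy $Y$ sends $B_0$ bits and finishes at $T-\delta$, with $\delta>0$. By Lemma~\ref{delay}, we may assume that $Y$ has no breaks. Delayed by $\delta$, it is feasible, finishes at $T$ and sends as many bits as $X$. By Lemma~\ref{compare}, the delayed policy is $X$. Since $s_1\le\tau_q<T$,
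\[
U_Y(\tau_q)=U_X(\tau_q+\delta)>U_X(\tau_q)=\E(\tau_q^-),
\]
which contradicts \eqref{energy}.

\emph{Necessity.} Let $X$ be optimal. If $X\ne S_T$, then $S_T$ sends more than $B_0$ bits by Lemma~\ref{compare}, so it reaches $B_0$ before $T$. Hence $X=S_T$, which gives every condition except \eqref{touch}.

Since $C$ is feasible, $T\le\Tp\le\Ts+\Gamma_0$. So $a(T)\le\Ts\le\tau_q$, and $L(a(T))\le0$. Together with \eqref{line}, this puts $L$ on or below every point that defines $S_T$, and hence on or below their lower hull. Therefore
\[
\E(\tau_q^-)=L(\tau_q)\le U_X(\tau_q)\le\E(\tau_q^-),
\]
which is \eqref{touch}.
\end{proof}

\textit{Discussion:} Theorem~\ref{main} spells out two points that the statement in \cite{NSV} leaves implicit. Neither can be dropped. Take $\E_0=\E_1=\tau_1=\Gamma_0=2$, no further arrivals, and $B_0=2g(2)$. Then $C$ uses power $2$ on $[1,3]$, $\tau_q=2$, and $C$ satisfies all the conditions.

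First, the equality in \eqref{touch} appears in \cite[Lemma~6]{NSV}, while the theorem there says only $\tau_q\in\bm s$. By \eqref{tight}, the two differ only if $\tau_q=s_1>0$. That case must be excluded, since power $2$ on $[2,4]$ is not optimal.

Second, concavity must be strict, as it is for the Gaussian rate that \cite{NSV} has in view. Let $g(p)$ equal $2\sqrt p$ on $[0,1]$, $p+1$ on $[1,3]$, and $2\sqrt{3p}-2$ beyond. This $g$ has every property listed in \cite{NSV}, including convexity of $g(p)/p$. Yet power $3/2$ on $[2/3,2]$ followed by power $3$ on $[2,8/3]$ is feasible, sends $B_0=6$ bits, and finishes before $C$.

\section{Optimal Offline Algorithm}\label{sec:off}
We now describe Algorithm $\mathsf{OFF}$ of \cite{NSV} geometrically and deduce its optimality. It calls the algorithm of \cite{YU} as a subroutine. With no receiver constraint, that subroutine returns a fastest policy, which starts at the first arrival and is taut \cite[Theorems~1 and~2]{YU}. In this section only, we add the remaining assumptions of \cite{YU}: $g$ is unbounded, and continuously differentiable for $p>0$. Both hold in \cite{NSV}, the second because a concave $g$ with $g(p)/p$ convex has no kinks.

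\subsection{INIT\_POLICY}
If $C$ ends with an empty battery, return $C$. Otherwise follow $C$ until $\tau_q$, and send the remaining bits by running the subroutine from $\tau_q$.

\subsection{PULL\_BACK}
While $s_1>a(T)$, perform the following iteration. Fix the policy on $[s_2,s_N]$ and the energies of its first and last segments. Move $s_1$ and $T$ to the left, so that the first segment gains $\theta$ bits and the last loses $\theta$ bits. By the properties of $\phi$, both ends move continuously with $\theta$. Increase $\theta$ from $0$ until one of two events occurs:
\begin{itemize}
\item an end segment meets a new corner, possibly the origin, and its epoch joins $\bm s$;
\item the last segment shrinks to zero duration and is deleted.
\end{itemize}
Steps 1 and 2 of this routine in \cite{NSV} determine which event comes first.

\subsection{QUIT}
If $s_1=a(T)$, output the policy. Otherwise $s_1-a(T)$ changed sign during the last iteration. Output the policy at a value of $\theta$ where it vanishes.

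\begin{theorem}[{\cite[Theorems~2 and~3]{NSV}}]
Under the assumptions of Theorem~\ref{main}, with $g$ also unbounded and continuously differentiable, $\mathsf{OFF}$ outputs an optimal policy. It takes at most $2m$ iterations, where $m$ is the number of transmitter arrivals before the finish time of INIT\_POLICY.
\end{theorem}
\begin{proof}
We claim that the policy is always taut and satisfies \eqref{bits} and \eqref{touch}. The subroutine is at least as fast as $C$, so initially $T\le\Tp$ and $s_1=\Ts\ge a(T)$. The first segment after $\tau_q$ ends at a point $(t,\E(t^-))$ with $t\le\Tp$. By \eqref{line} its slope is at least $p_c$, so the claim holds initially.

When an iteration begins, $s_1>a(T)$, so the policy is feasible and $\tau_q<T$ by Lemma~\ref{jensen}. Also $\tau_q\ge s_1>0$ gives $U(\tau_q)=\E(\tau_q^-)>0$, so $\tau_q>s_1$. Thus the two end segments are distinct, and $\tau_q$ lies in the fixed part $[s_2,s_N]$. The iteration lowers $p_1$, raises $p_N$, keeps the total bits and crosses no corner. It also keeps $U(T)=\E(T^-)$: before $T$ could reach an arrival inside the last segment, that segment would meet the corner of that arrival. This proves the claim.

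Each epoch joins $\bm s$ at most once, since it stays until $T$ falls below it. Each deletion lowers $T$ to a new arrival epoch. So there are at most $2m$ iterations. The output also has $s_1=a(T)$, and Theorem~\ref{main} applies.
\end{proof}

\section{Online Algorithm}\label{sec:online}
Arrivals at both ends are now arbitrary and are revealed as they occur. Only the assumptions of Section~II are used.

\textit{Notation:} $\Br(t)$ and $\Er(t)$ are the unsent bits and the stored transmitter energy of the online algorithm. Its finish time is $\Ton$, and the optimal finish time is $\Toff$.

\textit{Online Algorithm \cite{NSV}:} Stay silent until $t_0$. At $t_0$, and at each later transmitter arrival while bits remain, set the power to the value $l$ with
\begin{equation}
h(l)=\Br/\Er.\label{rule}
\end{equation}

\begin{lemma}\label{power}
The online algorithm is well defined and feasible, and its power does not decrease while bits remain.
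\end{lemma}
\begin{proof}
By \eqref{t0}, $h(\E(t_0)/\Gamma(t_0))\ge B_0/\E(t_0)$. So the first power $l_1$ exists, and $l_1\ge\E(t_0)/\Gamma(t_0)$. Between arrivals, bits and energy fall in proportion, so \eqref{rule} persists and the energy lasts as long as the bits. An arrival lowers $\Br/\Er$ and hence raises $l$. The total \textit{on} time is therefore at most $B_0/g(l_1)=\E(t_0)/l_1\le\Gamma(t_0)$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem~4]{NSV}}]\label{online}
If a feasible policy sends $B_0$ bits, finishes at $T$ and is on for time $d$, then $\Ton<T+d$. In particular, $\Ton<2\Toff$.
\end{theorem}
\begin{proof}
We may assume that $\Ton>T$. Put $E=\E(T^-)$. Since $t_0<T$, there is a last time $b<T$ at which the power is set, say to $l$. Exactly $E$ units of energy have arrived by time $b$. By Lemma~\ref{power}, each unit already spent has carried at least $h(l)$ bits. By \eqref{rule}, there are $h(l)$ unsent bits for each stored unit. Adding these and using Lemma~\ref{jensen},
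\[
E\,h(l)\le B_0\le E\,h(E/d).
\]
So $l\ge E/d$. The power never drops below $l$, and hence
\[
\Ton\le b+\frac{\Br(b)}{g(l)}=b+\frac{\Er(b)}{l}\le b+d<T+d.
\]
Finally, $d\le T$.
\end{proof}

\textit{Discussion:} Theorem~\ref{online} bounds the cost of causality by the \textit{on} time of the optimal policy, which can be far smaller than its finish time. The inequality $\Ton<2\Toff$ is strict for each input, but the lower bound in \cite{SNV} shows that in general no smaller constant works for all inputs.

\end{document}
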